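\documentclass[10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{prp}{Proposition}
\newtheorem{thm}[prp]{Theorem}
\newtheorem{lem}[prp]{Lemma}
\newenvironment{pf}{\smallbreak\noindent{\it Proof. }}{\hfill$\Box$\smallbreak}
\newcounter{remark}
\newenvironment{rmk}{\addtocounter{remark}{1}\smallbreak\noindent
  {\em Remark \theremark.}}{\smallbreak}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\gd}{\gamma_{\rm det}}
\newcommand{\gr}{\gamma_{\rm rand}}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}
\title{On the Value of Randomization in Minimax Dual Control with Unknown Actuator Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomization is shown to improve the order of the optimal $\ell_2$-gain in
minimax adaptive control. The system is fully actuated, with state feedback and
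no input penalty. Its state matrix is known and equals $\alpha\ge2$ times an
orthogonal matrix, while every actuator has an unknown sign of its own. In the
worst case over all dimensions and all such state matrices, the optimal gain has
order $\alpha^3$ for deterministic controllers. For randomized controllers,
facing disturbances that observe the inputs, the optimal mean square gain has
order $\alpha^2\sqrt{\log\alpha}$. Both statements are sharp up to universal
constants. The upper bounds come from explicit dual controllers whose gain bounds
do not depend on the number of unknown signs.
\end{abstract}

\section{The Problem}

The minimax dual controller of Rantzer \cite{R25} explores by drawing its input
at random. We ask whether randomization can lower the achievable gain, and by how
much. The setting is that of \cite{R25}, except that $A$ is known and each
actuator has its own unknown sign:

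\smallskip

\textbf{Problem:}
\emph{Given $\alpha\ge2$, find the infimum of all $\gamma>0$ for which
\begin{align}
  J^*(x_0):=\inf_\mu\underbrace{\sup_{B,w,N}\E\sum_{t=0}^N
  \left(|x_t|^2-\gamma^2|w_t|^2\right)}_{J_\mu(x_0)}
\label{eqn:game}
\end{align}
is finite for all $n$, all $x_0\in\R^n$ and all $A\in\R^{n\times n}$ with
$AA^\top=\alpha^2I$. Here $B$ is diagonal with diagonal entries $\pm1$ and
\begin{align}
  x_{t+1}&=Ax_t+Bu_t+w_t,\label{eqn:plant}\\
  u_t&=\mu_t(x_0,\ldots,x_t,\xi).\notag
\end{align}
The policy $\mu$ may depend on $A$, and $\xi$ is its private source of
randomness. The disturbance $w_t$ is any function of
$x_0,\ldots,x_t,u_0,\ldots,u_t$ with $\E|w_t|^2<\infty$.}

\smallskip

The infimum is denoted $\gr(\alpha)$. When $\mu$ is not allowed to use $\xi$, it
is denoted $\gd(\alpha)$.

Since the disturbance sees $u_t$, one may doubt that $\xi$ is of any use. For one
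common sign, $B=\pm I$, both infima are indeed equal to
$\gamma_*:=\alpha+\sqrt{1+\alpha^2}$. This is essentially due to Vinnicombe
\cite{V04} and Rantzer \cite{R25}; see the Appendix. Randomization is also of no
help in the scalar peak-gain problem solved by Ho \cite{Ho26}.

Our contribution is to determine $\gd$ and $\gr$ up to universal constants. Both
are finite, although there are $2^n$ models and $n$ is arbitrary, and their ratio
tends to infinity with $\alpha$. We know of no earlier separation between
deterministic and randomized policies for the minimax adaptive $\ell_2$-gain.

Control with unknown input sign goes back to \cite{N83}, and the game formulation
to \cite{DB94}. Finite model sets are treated in \cite{R21} by certainty
equivalence, which here can have gain exponential in $n$
(Section~\ref{sec:example}). For unknown norm-bounded $A$, exponential cost is
unavoidable \cite{CH21}. The general bound for fully actuated systems in
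\cite{CGHM21} gives $(\alpha n)^{O(n)}$ in our setting. The assumptions that $A$
is known and that the disturbance may depend on the random input are those of
\cite{R26}, which treats a single input and lists multiple inputs as future work.
Finally, an example in \cite[Section~VI]{R25c} states the gain $\gamma_*$ for a
model set containing ours. By Theorem~\ref{thm:main}, this cannot hold for large
$\alpha$ when disturbances observe the inputs. Our proofs use no results from
these papers.

\section{Notation}
Entry $i$ of a vector $x$ is written $x(i)$, and $|x|$ is the Euclidean norm. The
entrywise product is $x\circ y$, the spectral norm is $\|A\|$, and the diagonal
of $B$ is the vector $b$. We put $a_+=\max\{a,0\}$ and $\sgn0=1$, and apply
$\sgn$ entrywise. Logarithms are natural and all strategies are Borel functions.
For a signal on a given finite horizon, $\|x\|^2:=\E\sum_t|x_t|^2$.

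\section{The Solution}

\begin{thm}
\emph{For every $\alpha\ge2$,
\begin{gather*}
  2^{-10}\alpha^3\le\gd(\alpha)\le13\,\alpha^3,\\
  2^{-10}\alpha^2\sqrt{\log\alpha}\le\gr(\alpha)\le110\,\alpha^2\sqrt{\log\alpha}.
\end{gather*}
The upper bounds are achieved by the two policies below, and need only
$\|A\|\le\alpha$.}
\label{thm:main}
\end{thm}
\smallskip

Both policies estimate $B$ from the latest transition alone. Let $\hat B_0=I$,
and let $\hat B_{t+1}$ be the diagonal matrix with diagonal
\begin{align}
  \hat b_{t+1}=\sgn\big(u_t\circ(x_{t+1}-Ax_t)\big).
\label{eqn:estimate}
\end{align}

\noindent\textbf{Deterministic policy.} With $f_{-1}=0$, let
\begin{align}
\begin{split}
  f_t&=x_t-Af_{t-1},\qquad c_t=-\hat B_tA^2f_{t-1},\\
  u_t(i)&=c_t(i)+\sgn(c_t(i))\,\frac{|(A^2f_t)(i)|}{2\alpha^2}.
\end{split}
\label{eqn:detpolicy}
\end{align}

\noindent\textbf{Randomized policy.} At even times $t$, determine $p_t\ge0$ from
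the following equations, which are linear in the $p_t(i)^2$:
\begin{align}
  2\alpha^2p_t(i)^2=(A^2x_t)(i)^2+\sum_jA_{ij}^2\,p_t(j)^2.
\label{eqn:profile}
\end{align}
Draw a fresh vector $\epsilon_t$ of independent uniform signs and apply
\begin{align}
  u_t=\epsilon_t\circ p_t,\qquad u_{t+1}=-\hat B_{t+1}Ax_{t+1}.
\label{eqn:randpolicy}
\end{align}

\begin{rmk}
A probe reveals signs, but it also enters the state and must be cancelled later.
For a deterministic probe, $B$ can be such that $ABu_t$ falls on actuators that
have hardly been tested. The probe in \eqref{eqn:detpolicy} is therefore kept
smaller than $f_t$. With random signs, the variances of the entries of $ABu_t$ do
not depend on $B$. The sum in \eqref{eqn:profile} then makes the probe test the
actuators needed for its own cancellation, and a probe of size $\alpha|x_t|$
becomes affordable.
\end{rmk}

\begin{rmk}
One may instead let $w$ in \eqref{eqn:game} range over fixed sequences. This
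leaves $\gd$ unchanged and cannot increase $\gr$, so the separation persists. The
lower bound on $\gr$ is not claimed in that case.
\end{rmk}

\section{A Game on a Tree}

Sections IV--VII prove the lower bounds. Throughout them, $\alpha\ge2$ and
$\gamma>0$ are fixed. As in \cite{CH21}, the aim is to push the state into
directions that the controller has not explored. Here $A$ is known, so it must
offer many such directions in advance, and $B$ will select among them.

Let $k\ge2$ be a power of two. Let $H=[h_1\;\cdots\;h_k]$ be a normalized
Hadamard matrix: it is orthogonal, its entries are $\pm k^{-1/2}$, and all
entries of $h_1$ are positive. The nodes of the tree of depth $d$ are the words
$\omega$ over $\{1,\ldots,k\}$ of length $|\omega|\le d$. We call $|\omega|$ the
level of $\omega$. The root is the empty word $\emptyset$, and the children of
$\omega$ are the words $\omega j$.

At each node, a vector $x$ has a \emph{main block} $x[\omega]\in\R^k$ and two
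auxiliary blocks $x[\omega'],x[\omega'']\in\R^{k-1}$. The auxiliary blocks serve
only to make $A/\alpha$ orthogonal. Define $\phi_\emptyset(x)=0$,
$\phi_{\omega j}(x)=h_j^\top x[\omega]$ and
\begin{gather*}
  (Tx)[\omega]=H\begin{bmatrix}\phi_\omega(x)\\x[\omega']\end{bmatrix},\\
  (Tx)[\omega']=x[\omega''],\qquad (Tx)[\omega'']=0.
\end{gather*}
With $|x|_\ell^2:=\sum_{|\omega|=\ell}|x[\omega]|^2$, we have for $\ell\ge1$
\begin{align}
  |Tx|_\ell^2\ge\sum_{|\omega|=\ell}\phi_\omega(x)^2=|x|_{\ell-1}^2.
\label{eqn:parseval}
\end{align}
Let $e$ equal $h_1$ in the main block of the root and zero elsewhere.

\smallskip
\noindent\textbf{Tree game:}
\emph{The dynamics are
\begin{align}
  x_{t+1}=\alpha(Tx_t+r_te)+Bu_t+w_t
\label{eqn:tree}
\end{align}
with $x_0=0$ and $r_0=1$. The sign matrix $B$ equals $+1$ on the blocks
$\omega''$. A controller chooses $u_t$, and for $t\ge1$ also $r_t\in\R$, as
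deterministic functions of $x_0,\ldots,x_t$.}

\emph{An opponent has a horizon $N$ and a private random seed with finitely many
values. It chooses $x_{t+1}$ from the seed and $(u_s,r_s)_{s\le t}$, subject to
\begin{align}
  |x_{t+1}|\le C\sum_{s\le t}(|u_s|+|r_s|)
\label{eqn:growth}
\end{align}
for some constant $C$. At time $N$ it announces $B$, which determines $w$ through
\eqref{eqn:tree}. Its payoff is
$\E\sum_{t<N}(|x_{t+1}|^2-\gamma^2|w_t|^2)$.}
\smallskip

The opponent \emph{secures} $\beta$ if its payoff is at least $\beta$ against
every controller. It is \emph{committed} if $B$ depends on the seed only.
Postponing the choice of $B$ is the device of \cite{R21}, while committed
opponents are used as in Yao's principle \cite{Y77}. The following operations
preserve commitment.

\emph{Scaling.} If $r_0=\rho\ne0$, then dividing the inputs by $\rho$ and
multiplying the states by $\rho$ secures $\beta\rho^2$. For $\rho=0$ this is done
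by $w=0$, with any choice of $B$.

\emph{Extension.} The depth can be increased by using $B=I$ and $w=0$ at the new
nodes, which neither affect the old nodes nor give the controller new
information. The horizon can be increased by continuing with $w=0$. The number
$\beta$ is still secured.

\emph{Mixing.} Suppose finitely many opponents have payoffs $P_i$ with
$\sum_i\lambda_iP_i\ge v$ for all controllers, where $\lambda_i>0$. Drawing one
of them with probability proportional to $\lambda_i$ secures $v/\sum_i\lambda_i$.

\smallskip
\begin{prp}
\emph{Suppose an opponent secures $\beta>\gamma^2$. Then there is an $A$ with
$AA^\top=\alpha^2I$ such that $J_\mu(0)=\infty$ for all deterministic $\mu$. If
the opponent is committed, this holds for all randomized $\mu$ as well.}
\label{prp:transfer}
\end{prp}

\begin{pf}
The map $T$ vanishes on the $k^{d+1}$ main coordinates of the leaves and is
isometric on the remaining coordinates. Its range is orthogonal to $e$ and to the
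blocks $\omega''$. These blocks have $(k-1)(1+k+\cdots+k^d)=k^{d+1}-1$
coordinates. Add a scalar state $r$, and let $\Pi$ map the main coordinates of
the leaves bijectively to $r$ and the coordinates of the blocks $\omega''$. Then
\begin{align*}
  A(x,r):=\alpha\big((Tx+re,0)+\Pi x\big)
\end{align*}
satisfies $AA^\top=\alpha^2I$.

Assume $J_\mu(0)<\infty$. Give the new coordinate the sign $+1$. For $M>0$,
choose $w_0$ so that the state at time $1$ is $(0,M)$. Then $|w_0|\le M+|u_0|$.
From then on, leave $r$ undisturbed and run the opponent, scaled by $M$, on the
tree. On the blocks $\omega''$, where the signs are $+1$, the term
$\alpha\Pi x_t$ can be counted as part of the input. For each fixed $\xi$, the
policy thus acts as a controller in the tree game. The cost, averaged over the
opponent's seed, is therefore at least $\beta M^2-\gamma^2(M+|u_0|)^2$.

Each value of the seed gives an admissible pair $(B,w)$ in \eqref{eqn:game}. For
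deterministic $\mu$, take the announced $B$ and the realized sequence $w$. For a
committed opponent, $B$ is fixed and $w$ is causal, and square integrability
follows by induction. Indeed, if $w_0,\ldots,w_{t-1}$ are square integrable,
continuing with $w=0$ and using $J_\mu(0)<\infty$ shows that $u_0,\ldots,u_t$
are square integrable. By \eqref{eqn:growth}, so is the opponent's $w_t$. Hence
\begin{align*}
  J_\mu(0)\ge\beta M^2-\gamma^2\E(M+|u_0|)^2,
\end{align*}
and $M\to\infty$ gives a contradiction.
\end{pf}

The \emph{quiet opponent} draws a matrix $\bar B$ with independent uniform signs
outside the blocks $\omega''$, and uses $w=0$ for three steps. For a given
controller, denote the resulting signals by $\bar x_t,\bar u_t$ and the payoff by
\begin{align*}
  Q:=\E\left(|\bar x_1|^2+|\bar x_2|^2+|\bar x_3|^2\right).
\end{align*}
The vector $\bar u_0=u_0$ is not random and $\bar x_1=\alpha e+\bar Bu_0$, so
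\begin{align}
  \E|\bar x_1|_0^2\ge\alpha^2,\qquad
  |\bar x_1|_\ell=|u_0|_\ell\quad(\ell\ge1).
\label{eqn:first}
\end{align}
In particular, the quiet opponent is committed and secures $\alpha^2$.

\section{Redirecting an Input}

The next result is the main tool. It turns an input at level $\ell$ into initial
data for new games in subtrees that the controller has hardly probed.

\smallskip
\begin{thm}[Redirection]
\emph{Suppose an opponent secures $\beta\in[0,\gamma^2]$. Let $\ell\ge1$ and
$\tau\in\{0,1,2\}$. Let $\sigma=\sigma(u_0,\bar B)$ have entries in $\{-1,0,1\}$
and vanish outside the main blocks of level $\ell$. Then, on every sufficiently
deep tree, there is an opponent whose payoff against each controller is at least
\begin{align}
  G-4\gamma^2\,\E\sum_{s<\tau}|\sigma\circ\bar u_s|^2
  -\frac{44\gamma^2\alpha^2}{k}\,Q,
\label{eqn:redirect}
\end{align}
where
\begin{align}
  G&:=\frac{\beta}{2k}\,\E\sum_{|\omega|=\ell}
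  \big(\sigma[\omega]^\top(\bar B\bar u_\tau)[\omega]\big)^2\label{eqn:G}\\
  &\ge\frac{\beta\alpha^2}{4k}\,\E\!\sum_{|\omega|=\ell}\!
  \big(\sigma[\omega]^\top(T\bar x_\tau)[\omega]\big)^2
  -\frac\beta2\,\E|\bar x_{\tau+1}|_\ell^2.\label{eqn:G2}
\end{align}
It can be taken committed if the given opponent is committed and $\sigma$ does
not depend on the entries of $\bar B$ in the main blocks of level $\ell$.}
\label{thm:redirect}
\end{thm}

\begin{rmk}
The last condition is where the two kinds of policies differ. A committed
opponent cannot adapt the true signs to the input. It can only adapt the signs
that it pretends to have, and it pays for that with disturbance energy.
\end{rmk}

\begin{pf}
Draw $\bar B$ and an independent uniform index $j\in\{1,\ldots,k\}$. Let $D$ be
the set of coordinates in the subtrees rooted at the nodes $\omega j$ with
$|\omega|=\ell$. Assign to each of these subtrees an independent copy of the
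given opponent. On $D$, the true signs are those that the copies will announce.
In the main blocks of level $\ell$, put
\begin{align}
  b[\omega](i)=\sqrt k\,h_j(i)\,\sigma[\omega](i)\,\bar b[\omega](i)
  \quad\text{if }\sigma[\omega](i)\ne0.
\label{eqn:modulate}
\end{align}
Everywhere else put $b=\bar b$. The play has three phases:
\begin{itemize}
\item For $t<\tau$, choose $x_{t+1}=\bar x_{t+1}$.
\item For $t=\tau$, use $w_\tau=0$ outside $D$ and set $x_{\tau+1}=0$ on $D$.
\item For $t>\tau$, use $w_t=0$ outside $D$. Run the copy at $\omega j$, scaled
by $\rho_\omega:=h_j^\top x_{\tau+1}[\omega]$.
\end{itemize}
These rules satisfy a bound of the form \eqref{eqn:growth}. The inputs up to time
$\tau$ are $\bar u_0,\ldots,\bar u_\tau$, which are independent of $j$.

\emph{Payoff of the copies.} Fix all randomness except the seed of the copy at
$\omega j$. This fixes $\rho_\omega$. From time $\tau+1$, the subtree follows
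\eqref{eqn:tree} with $r_t=h_j^\top x_t[\omega]$. It influences the other nodes
only through the controller. By induction, its inputs and $r_t$ are therefore
causal deterministic functions of its own states. The copy thus faces a
controller in the tree game, and the copies together earn at least
$\beta\,\E\sum_\omega\rho_\omega^2$.

\emph{Size of $\rho_\omega$.} Outside the main block of the root we have
$\bar B\bar u_s=\bar x_{s+1}-\alpha T\bar x_s$. Hence $\bar u_0,\bar u_1,\bar u_2$
have total expected energy at most $4\alpha^2Q$ there. Put
$v=(\bar B\bar u_\tau)[\omega]$. Since
$x_{\tau+1}=\bar x_{\tau+1}+(B-\bar B)\bar u_\tau$ outside $D$, and
$h_j(i)^2=1/k$, \eqref{eqn:modulate} gives
\begin{align*}
  \rho_\omega=\frac{\sigma[\omega]^\top v}{\sqrt k}
  +h_j^\top\big(\bar x_{\tau+1}[\omega]-\sigma[\omega]\circ\sigma[\omega]\circ v\big).
\end{align*}
The vector in parentheses is independent of $j$. So the mean square of the last
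term, summed over $\omega$, is at most $(2+8\alpha^2)Q/k$. From
$(y+z)^2\ge y^2/2-z^2$ we get
\begin{align*}
  \beta\,\E\sum_\omega\rho_\omega^2\ge G-10\beta\alpha^2Q/k.
\end{align*}

\emph{Disturbance up to time $\tau$.} For $s<\tau$ we have
$w_s=(\bar B-B)\bar u_s$, with energy at most $4|\sigma\circ\bar u_s|^2$ outside
$D$. On $D$ we have $w_\tau=(\bar B-B)\bar u_\tau-\bar x_{\tau+1}$. Whatever the
copies announce, the energy of $w_0,\ldots,w_\tau$ on $D$ is thus at most
\begin{align*}
  \sum_{i\in D}\Big(2\bar x_{\tau+1}(i)^2+8\sum_{s\le\tau}\bar u_s(i)^2\Big).
\end{align*}
The $k$ possible sets $D$ are disjoint and avoid the root, so this has
expectation at most $34\alpha^2Q/k$. All remaining terms of the payoff are
nonnegative. Since $\beta\le\gamma^2$, this proves \eqref{eqn:redirect}.
Inequality \eqref{eqn:G2} follows from
$v=\bar x_{\tau+1}[\omega]-\alpha(T\bar x_\tau)[\omega]$ and
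$|\sigma[\omega]|^2\le k$.

\emph{Commitment.} Suppose $\sigma$ does not depend on $\bar b$ in the main
blocks of level $\ell$. In these blocks, draw $b$ uniformly as part of the seed.
After seeing $u_0$, solve \eqref{eqn:modulate} for $\bar b$, with $\bar b=b$
where $\sigma$ vanishes. Given $u_0$ and the rest of the seed, $\bar b$ is
uniform in these blocks. The joint distribution, and hence the payoff, is
unchanged. If the copies are committed, $B$ now depends on the seed only.
\end{pf}

\section{Iterating the Secured Value}

We now mix opponents from Theorem~\ref{thm:redirect} to increase a secured number
$\beta\in[\alpha^2,\gamma^2]$. Levels $1,\ldots,L$ will be used. The symbol
$o(1)$ denotes a number that tends to zero as $k,L\to\infty$, uniformly in the
controller, the depth and $\beta$. All three lemmas hold once $k$ and $L$ exceed
a threshold depending only on $\alpha$ and $\gamma$. They can therefore be
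applied repeatedly with the same $k$, on trees of increasing depth.

The first two lemmas use the same construction. Let $\Lambda_\omega$ consist of
the $k/2$ positions where $|u_0[\omega](i)|$ is smallest, with ties broken by
index. Put
\begin{align*}
  \theta_\omega:=\sqrt k\max_{i\in\Lambda_\omega}|u_0[\omega](i)|,\qquad
  \Theta_\ell:=\sum_{|\omega|=\ell}\theta_\omega^2.
\end{align*}
The energy of $u_0[\omega]$ on $\Lambda_\omega$ is at most $\theta_\omega^2/2$.
Its other $k/2$ entries have modulus at least $\theta_\omega/\sqrt k$. By
\eqref{eqn:first}, this gives $\Theta_\ell\le2Q$ for $\ell\ge1$.

Write $\phi_\omega=\phi_\omega(\bar x_1)$ and $K:=32\gamma^2/(\beta\alpha^2)$. At
level $\ell$, let $\sigma[\omega]$ be the indicator vector of $\Lambda_\omega$ if
$\phi_\omega^2>K\theta_\omega^2$, and zero otherwise. This choice depends on
$\bar B$ only through the main blocks of level $\ell-1$, so it preserves
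commitment. If $\sigma[\omega]\ne0$, then
$k^{-1/2}\sigma[\omega]^\top(T\bar x_1)[\omega]$ equals $\phi_\omega/2$ plus a
linear form in $(\bar Bu_0)[\omega']$. Given $\phi_\omega$, that form has mean
zero, so the conditional mean square is at least $\phi_\omega^2/4$. Hence
Theorem~\ref{thm:redirect} with $\tau=1$ gives an opponent with payoff
\begin{align}
  P_\ell\ge\frac{\beta\alpha^2}{16}S_\ell-\Big(\frac\beta2+o(1)\Big)Q,
\label{eqn:Pl}
\end{align}
where $S_\ell:=\E\sum_{|\omega|=\ell}(\phi_\omega^2-K\theta_\omega^2)_+$. By
\eqref{eqn:parseval} and \eqref{eqn:first},
\begin{align}
  S_1\ge(\alpha^2-K\Theta_1)_+.
\label{eqn:S1}
\end{align}
This opponent punishes small probes. An opponent without commitment can punish
large probes as well.

\smallskip
\begin{lem}
\emph{If $\beta\in[\alpha^2,\gamma^2]$ is secured, then so is
\begin{align*}
  \beta^+:=\frac{\alpha^4\beta^2}{32\beta^2+256\gamma^2}.
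\end{align*}}
\label{lem:det}
\end{lem}

\begin{pf}
Apply Theorem~\ref{thm:redirect} with $\tau=0$, $\ell=1$ and
$\sigma=\sgn(\bar Bu_0)$ in the main blocks of level $1$. Then
\begin{align*}
  \sigma[\omega]^\top(\bar Bu_0)[\omega]=\sum_i|u_0[\omega](i)|
  \ge\sqrt k\,\theta_\omega/2,
\end{align*}
so \eqref{eqn:G} gives a payoff $P'\ge\beta\Theta_1/8-o(1)Q$. By
\eqref{eqn:Pl} and \eqref{eqn:S1},
\begin{align*}
  P_1\ge\frac{\beta\alpha^4}{16}-2\gamma^2\Theta_1-\Big(\frac\beta2+o(1)\Big)Q.
\end{align*}
Hence $P_1+(16\gamma^2/\beta)P'+\beta Q\ge\beta\alpha^4/16$. The weights sum to
at most $2\beta+16\gamma^2/\beta$, so mixing secures $\beta^+$.
\end{pf}

A committed opponent must instead rely on the probe being redirected by chance.
This is the origin of the logarithm in Theorem~\ref{thm:main}.

\smallskip
\begin{lem}
\emph{If $\gamma\ge\alpha$, then a committed opponent secures
\begin{align*}
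  \frac{\alpha^4}{256}\exp\left(-128\gamma^2/\alpha^4\right).
\end{align*}}
\label{lem:rand}
\end{lem}

\begin{pf}
Start from the quiet opponent, so that $\beta=\alpha^2$ and
$K=32\gamma^2/\alpha^4$. Let $g$ be a sum of $k/2$ independent uniform signs,
divided by $\sqrt{k/2}$, and put $q:=\Prob(g^2\ge4K)$. A standard normal variable
exceeds $y\ge0$ in modulus with probability at least
\begin{align*}
  \sqrt{2/\pi}\,\exp(-(y+1)^2/2)\ge0.29\exp(-y^2).
\end{align*}
By the central limit theorem, $q\ge\exp(-4K)/4$ for large $k$.

For $|\omega|\ge1$, the variable $\phi_{\omega j}=h_j^\top(\bar Bu_0)[\omega]$ is
a weighted sum of independent signs, in which $k/2$ weights have modulus at least
$\theta_\omega/k$. The function $\phi\mapsto(\phi^2-K\theta_{\omega j}^2)_+$ is
convex, so Proposition~\ref{prp:signs}(b) in the Appendix gives
\begin{align*}
  \E(\phi_{\omega j}^2-K\theta_{\omega j}^2)_+
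  &\ge\E\Big(\frac{\theta_\omega^2g^2}{2k}-K\theta_{\omega j}^2\Big)_+\\
  &\ge qK\Big(\frac{2\theta_\omega^2}{k}-\theta_{\omega j}^2\Big).
\end{align*}
Summation gives $S_{\ell+1}\ge qK(2\Theta_\ell-\Theta_{\ell+1})$ for $\ell\ge1$.
Also $S_1\ge q(\alpha^2-K\Theta_1)$ by \eqref{eqn:S1}. With weights $2^{-\ell}$,
these bounds telescope:
\begin{align*}
  \sum_{\ell=1}^L2^{-\ell}S_\ell\ge q\Big(\frac{\alpha^2}2-2^{-L}K\Theta_L\Big)
  \ge\frac{q\alpha^2}2-o(1)Q.
\end{align*}
By \eqref{eqn:Pl}, $\sum_\ell2^{-\ell}P_\ell+\alpha^2Q\ge q\alpha^6/32$. All these
opponents are committed, and the weights sum to at most $2\alpha^2$. Mixing
secures $q\alpha^4/64$.
\end{pf}

The third lemma redirects the input that cancels the state, whether the
controller applies it at time $1$ or at time $2$.

\smallskip
\begin{lem}
\emph{Suppose an opponent secures $\beta\in[\alpha^2,\gamma^2]$, where
$\gamma^2\le2^{-12}\beta\alpha^2$. Then some opponent secures $2^{-10}\alpha^6$.
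It is committed if the first one is.}
\label{lem:amplify}
\end{lem}

\begin{pf}
Define
\begin{align*}
  X_t:=\sum_{\ell=1}^L2^{-\ell}\E|\bar x_t|_\ell^2,\qquad
  Y:=\sum_{\ell=1}^L2^{-\ell}\E|T\bar x_1|_\ell^2.
\end{align*}
A shift of the index gives
\begin{align}
  \sum_{\ell=1}^L2^{-\ell}\E|\bar x_t|_{\ell-1}^2\ge X_t/2-2^{-L}Q.
\label{eqn:shift}
\end{align}
From \eqref{eqn:parseval}, \eqref{eqn:first} and \eqref{eqn:shift} we get
$Y\ge\alpha^2/2$ and $X_1\le2Y+o(1)Q$. We apply Theorem~\ref{thm:redirect} at
each level $\ell\le L$, for two values of $\tau$. Let $R_\tau$ be the sum of the
resulting payoffs with weights $2^{-\ell}$.

\smallskip
\noindent\textbf{Time $\tau=1$.} Take $\sigma[\omega]=\sgn(T\bar x_1)[\omega]$.
This depends on $\bar B$ only through the parent's main block and the block
$\omega'$, so it preserves commitment. Given $\phi_\omega$, the number
$s^2:=|(T\bar x_1)[\omega]|^2=\phi_\omega^2+|u_0[\omega']|^2$ is fixed. Each
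entry of $(T\bar x_1)[\omega]$ is then a constant plus a weighted sum of
independent signs, with mean square $s^2/k$. By Proposition~\ref{prp:signs}(a),
the conditional mean of $\sigma[\omega]^\top(T\bar x_1)[\omega]$ is at least
$s\sqrt{k/3}$. Jensen's inequality and \eqref{eqn:G2} give
\begin{align*}
  R_1&\ge\frac{\beta\alpha^2}{12}Y-\frac\beta2X_2-4\gamma^2X_1-o(1)Q\\
  &\ge\frac{\beta\alpha^2}{16}Y-\frac\beta2X_2-o(1)Q.
\end{align*}

\noindent\textbf{Time $\tau=2$.} Take $\sigma[\omega]=\sqrt k\,h_1$, the vector of
ones. Then
$\sigma[\omega]^\top(T\bar x_2)[\omega]=\sqrt k\,\phi_\omega(\bar x_2)$. Moreover,
$|\bar u_1|_\ell^2\le2|\bar x_2|_\ell^2+2\alpha^2|T\bar x_1|_\ell^2$. By
\eqref{eqn:G2}, \eqref{eqn:parseval} and \eqref{eqn:shift},
\begin{align*}
  R_2&\ge\frac{\beta\alpha^2}{8}X_2-4\gamma^2\left(X_1+2X_2+2\alpha^2Y\right)\\
  &\qquad-\Big(\frac\beta2+o(1)\Big)Q\\
  &\ge\frac{\beta\alpha^2}{16}X_2-\frac{\beta\alpha^4}{256}Y
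  -\Big(\frac\beta2+o(1)\Big)Q.
\end{align*}

Eliminating $X_2$ gives
\begin{align*}
  \frac{\alpha^2}8R_1+R_2+\beta Q\ge\frac{\beta\alpha^4}{256}Y
  \ge\frac{\beta\alpha^6}{512}.
\end{align*}
The weights sum to at most $\alpha^2/8+1+\beta\le2\beta$, so mixing completes the
proof.
\end{pf}

\section{Lower Bound on the Optimal Gain}

\begin{thm}[Lower bound]
\emph{Let $\alpha\ge2$.}

\emph{(a) If $\gamma\le2^{-10}\alpha^3$, there are $n$ and $A$ with
$AA^\top=\alpha^2I$ such that $J_\mu(0)=\infty$ for every deterministic $\mu$.}

\emph{(b) If $\gamma\le2^{-10}\alpha^2\sqrt{\log\alpha}$, there are such $n$ and
$A$ with $J_\mu(0)=\infty$ for every randomized $\mu$.}
\label{thm:lower}
\end{thm}

\begin{pf}
Fix $k$ and $L$ large enough for the three lemmas.

(a) Suppose the claim fails. By Proposition~\ref{prp:transfer}, every secured
number is at most $\gamma^2$. The quiet opponent secures $\alpha^2$. If
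$\alpha^2\le\beta\le2^{-7}\alpha^4$, then both $32\beta^2$ and $256\gamma^2$ are
at most $\alpha^4\beta/4$, so $\beta^+\ge2\beta$. Finitely many applications of
Lemma~\ref{lem:det} therefore secure some
$\beta\ge\max\{\alpha^2,2^{-7}\alpha^4\}$. Then
$2^{-12}\beta\alpha^2\ge2^{-19}\alpha^6\ge\gamma^2$. By Lemma~\ref{lem:amplify},
the number $2^{-10}\alpha^6>\gamma^2$ is secured, a contradiction.

(b) Suppose the claim fails. Then every number secured by a committed opponent is
at most $\gamma^2$, and in particular $\gamma\ge\alpha$. Since
$128\gamma^2/\alpha^4\le\log\alpha$, Lemma~\ref{lem:rand} and the quiet opponent
show that $\beta=\max\{\alpha^2,2^{-8}\alpha^3\}$ is secured with commitment. Then
$2^{-12}\beta\alpha^2\ge2^{-20}\alpha^5\ge\gamma^2$. By Lemma~\ref{lem:amplify}, a
committed opponent secures $2^{-10}\alpha^6>\gamma^2$, a contradiction.
\end{pf}

\section{Upper Bound on the Optimal Gain}

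\begin{thm}[Upper bound]
\emph{Let $\alpha\ge2$ and $\|A\|\le\alpha$. For every sign matrix $B$, every
admissible $w$ and every horizon, the policy \eqref{eqn:detpolicy} gives
\begin{align}
  \|x\|\le2(1+\alpha)\left(|x_0|+(1+4\alpha^2)\|w\|\right).
\label{eqn:updet}
\end{align}
With $\kappa:=\alpha\sqrt{32\log(3\alpha)}$, the policy
\eqref{eqn:profile}--\eqref{eqn:randpolicy} gives
\begin{align}
  \|x\|\le(2+4\alpha)\big(|x_0|+(1+2\alpha+2\kappa)\|w\|\big)+\|w\|.
\label{eqn:uprand}
\end{align}}
\label{thm:upper}
\end{thm}

\begin{pf}
If $|w_t(i)|<|u_t(i)|$, then $u_t(i)\big(b(i)u_t(i)+w_t(i)\big)$ is nonzero and
has the sign of $b(i)$. Hence \eqref{eqn:estimate} satisfies
\begin{align}
  \hat b_{t+1}(i)\ne b(i)\quad\Longrightarrow\quad|u_t(i)|\le|w_t(i)|.
\label{eqn:error}
\end{align}

\noindent\textbf{Deterministic policy.} The definitions give
\begin{align*}
  f_{t+1}=(I-B\hat B_t)A^2f_{t-1}+B(u_t-c_t)+w_t
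\end{align*}
and $|u_t-c_t|\le|f_t|/2$. The two terms of $u_t(i)$ in \eqref{eqn:detpolicy}
have the same sign, so $|(A^2f_t)(i)|\le2\alpha^2|u_t(i)|$. The matrix
$I-B\hat B_t$ has diagonal entry $2$ where the estimate is wrong and $0$
elsewhere. With $w_{-1}=0$, \eqref{eqn:error} therefore gives
\begin{align*}
  |f_{t+1}|\le|f_t|/2+4\alpha^2|w_{t-1}|+|w_t|.
\end{align*}
Hence $\|f\|\le2|x_0|+2(1+4\alpha^2)\|w\|$. Since $x_t=f_t+Af_{t-1}$, this proves
\eqref{eqn:updet}.

\smallskip
\noindent\textbf{Randomized policy.} The matrix with entries
$A_{ij}^2/(2\alpha^2)$ is nonnegative and has column sums at most $1/2$. By its
Neumann series, \eqref{eqn:profile} has a unique solution $p_t\ge0$. Summing over
$i$ gives $|p_t|\le\alpha|x_t|$. Thus, for even $t$,
\begin{align}
  |x_{t+1}|\le2\alpha|x_t|+|w_t|.
\label{eqn:odd}
\end{align}
With $z:=A^2x_t+ABu_t$ we have
\begin{align*}
  x_{t+2}=(I-B\hat B_{t+1})(z+Aw_t)+w_{t+1}.
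\end{align*}
Let $\tilde z(i)=z(i)$ if $|z(i)|>\kappa p_t(i)$, and $\tilde z(i)=0$ otherwise.
Since $|u_t(i)|=p_t(i)$, \eqref{eqn:error} gives, for every realization,
\begin{align}
  |x_{t+2}|\le2|\tilde z|+2(\kappa+\alpha)|w_t|+|w_{t+1}|.
\label{eqn:even}
\end{align}

The vector $\tilde z$ does not involve $w_t$ or $w_{t+1}$. Condition on the
history before $\epsilon_t$ is drawn. Because $B$ is fixed, $z(i)$ is a constant
plus a weighted sum of independent signs. By \eqref{eqn:profile}, its mean square
is $2\alpha^2p_t(i)^2$. Proposition~\ref{prp:signs}(a) gives
\begin{align*}
  \Prob\big(|z(i)|>\kappa p_t(i)\big)\le2\exp\Big(-\frac{\kappa^2}{4\alpha^2}\Big)
  =2(3\alpha)^{-8}.
\end{align*}
The fourth moment bound and the Cauchy--Schwarz inequality then give,
conditionally,
\begin{align*}
  \E|\tilde z|^2\le\frac{\sqrt6}{(3\alpha)^4}\,2\alpha^2|p_t|^2
  \le\frac{2\sqrt6}{81}|x_t|^2\le\frac{|x_t|^2}{16}.
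\end{align*}
So the root mean square of $2|\tilde z|$ is at most half that of $|x_t|$. By
\eqref{eqn:even} and Minkowski's inequality, the states at even times have norm
at most $2|x_0|+2(1+2\alpha+2\kappa)\|w\|$. Together with \eqref{eqn:odd}, this
proves \eqref{eqn:uprand}.
\end{pf}

A bound $\|x\|\le C|x_0|+\gamma_0\|w\|$ on all horizons makes $J_\mu(x_0)$ finite
for every $\gamma>\gamma_0$. For $\alpha\ge2$, the coefficients of $\|w\|$ in
\eqref{eqn:updet} and \eqref{eqn:uprand} are below $13\alpha^3$ and
$110\alpha^2\sqrt{\log\alpha}$, respectively. Theorem~\ref{thm:main} now follows
from Theorems~\ref{thm:lower} and~\ref{thm:upper}.

\section{Example}
\label{sec:example}
To see the effect of probing, let $A$ be $\alpha$ times the cyclic shift on
$\R^n$. Consider any certainty equivalence law $u_t=-\hat B_tAx_t$, where the
diagonal matrix $\hat B_t$ is computed from past data. This includes the law of
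\cite{R21} with deadbeat gains.

Let $x_0=0$, let $w_0$ be a multiple of a coordinate vector, and let $w_t=0$ for
$t\ge1$. The state stays on a single coordinate, and at each time $t=1,\ldots,n$
it calls for an actuator that has never been used. Averaging over uniformly
random signs gives $\E|x_{t+1}|^2\ge\alpha^2\E|x_t|^2$ for these $t$. The gain is
therefore at least $\alpha^n$. For $\alpha=2$ and $n=100$ this is $2^{100}$,
whereas the policy \eqref{eqn:detpolicy} has gain at most $102$ for every $n$.

\section{Conclusions}
For a known state matrix and one unknown sign per actuator, probing gives a gain
bound that is independent of the dimension. In the worst case over dimensions and
state matrices, randomizing the probe improves the optimal gain by a factor of
order $\alpha/\sqrt{\log\alpha}$, even though the disturbance observes every
input.

The constants have not been optimized, so our bounds separate the two gains only
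for large $\alpha$. The lower bounds also use a dimension that grows with
$\alpha$. We have not determined the smallest dimension in which randomization
helps, or the optimal randomized gain against disturbances that cannot observe
the inputs.

\section{Appendix: Random Signs and a Common Sign}

The following facts are classical.

\smallskip
\begin{prp}
\emph{Let $Z=a_0+\sum_{i=1}^ma_i\epsilon_i$, where the $\epsilon_i$ are
independent uniform signs, and let $s^2=\E Z^2$.}

\emph{(a) $\E Z^4\le3s^4$, $\E|Z|\ge s/\sqrt3$, and
$\Prob(|Z|>ys)\le2\exp(-y^2/2)$ for $y\ge0$.}

\emph{(b) For convex $F$, the number $\E F(Z)$ is nondecreasing in each of
$|a_1|,\ldots,|a_m|$.}
\label{prp:signs}
\end{prp}

\begin{pf}
(a) Giving $a_0$ an independent random sign does not change the distribution of
$|Z|$. The first bound then follows by expansion, and the second from H\"older's
inequality $\E Z^2\le(\E|Z|)^{2/3}(\E Z^4)^{1/3}$. The third is Hoeffding's
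inequality \cite{H63}.

(b) $\E F(Z)$ is an even convex function of each $a_i$, $i\ge1$.
\end{pf}

The next statement is used only for comparison. For $n=1$, the upper bound is
from \cite{V04} and the lower bound from \cite{R25}. We include a proof for the
present formulation.

\smallskip
\begin{prp}
\emph{If $B$ is restricted to $\pm I$ in \eqref{eqn:game}, then the deterministic
and the randomized infimum both equal $\gamma_*=\alpha+\sqrt{1+\alpha^2}$.}
\end{prp}

\begin{pf}
Write $B=bI$. Let $\gamma>1$, $\lambda=(1-\gamma^{-2})^{-1}$ and
$m_t=Ax_t+bu_t$. Completion of squares gives
\begin{align}
  \lambda|m_t|^2+\gamma^2|w_t|^2-|x_{t+1}|^2=(\gamma^2-1)|x_{t+1}-\lambda m_t|^2.
\label{eqn:square}
\end{align}

For $\gamma=\gamma_*$ we have $4\lambda\alpha^2=\gamma^2-1$. Use
$u_t=-\hat b_tAx_t$ with $\hat b_0=1$ and
$\hat b_{t+1}=\sgn\big(u_t^\top(x_{t+1}-\lambda Ax_t)\big)$. If $\hat b_{t+1}=b$,
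then $m_{t+1}=0$. Otherwise $x_{t+1}$ is at least as far from $\lambda m_t$ as
from $\lambda(Ax_t-bu_t)$. One of these two points is zero, so
$|x_{t+1}-\lambda m_t|\ge|x_{t+1}|\ge|m_{t+1}|/(2\alpha)$. In both cases
\eqref{eqn:square} is at least $\lambda|m_{t+1}|^2$. Summation over $t$ shows that
$J_\mu(x_0)$ is finite.

Conversely, let $n=1$, $A=\alpha$ and $J_\mu(1)<\infty$. Choose $w$ so that
$x_t=\gamma^t$ for $t\le N$ and $x_{N+1}=\lambda m_N$. It is square integrable by
the induction in Proposition~\ref{prp:transfer}. The inputs $u_0,\ldots,u_N$ do
not depend on $b$. Put $W_N=\E\sum_{t<N}u_t^2$. Averaging the cost over $b=\pm1$,
summing the geometric series and dividing by $\lambda$ gives
\begin{align*}
  W_{N+1}-\gamma^2W_N\le(\gamma^2-2\alpha\gamma-1)\gamma^{2N}+C,
\end{align*}
with $C$ independent of $N$. If $\gamma<\gamma_*$, this forces
$\gamma^{-2N}W_N\to-\infty$, which is impossible.
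\end{pf}

\end{document}
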